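# The Capacity Needed for Cardinality Robustness in the Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of items is *α-robust* if, for every $k$, its $k$ most valuable items are worth at least $\alpha$ times the best $k$-item knapsack solution. A knapsack may be too small to hold any such set. We ask by what factor it has to be enlarged, when the benchmark solutions keep the original capacity and every single item fits.

For fixed $0<\alpha<1$ and instances whose feasible solutions have at most $r$ items, we show that the worst-case factor is $c(\alpha)\ln r+O(1)$, where $c(\alpha)$ is the maximum of an explicit function of one variable. A set meeting this bound can be found in polynomial time. As $\alpha\to1$, the constant $c(\alpha)$ tends to $0.4072\ldots$, whereas for $\alpha=1$ the factor is exactly $1+1/2+\dots+1/r$. We also determine the intermediate constants, which arise for $\alpha=1-r^{-\beta}$ with fixed $\beta>0$. Finally, for fixed $0<\alpha<1$ and instances of rank quotient at least $\nu$, the worst-case factor is $c(\alpha)(\ln(1/\nu)+\ln\ln(e/\nu))+O(1)$.

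## 1 Introduction

An instance $I=(E,p,w,C)$ of the *knapsack problem* consists of items $E=\{1,\dots,n\}$, prices $p_1\ge\dots\ge p_n>0$, a capacity $C>0$, and weights $0\le w_i\le C$. We write $p(X)$ and $w(X)$ for the total price and weight of $X\subseteq E$. A set of weight at most $C$ is a *knapsack solution*, and the largest size of a knapsack solution is the *rank* of $I$.

Suppose that only $k$ items may be used, and that $k$ is announced after the knapsack has been packed. Let $O_k$ be a most valuable knapsack solution with at most $k$ items. Let $p_{\le k}(X)$ be the sum of the $\min\{k,|X|\}$ largest prices in $X$. For $0<\alpha\le1$, we call a set $X\subseteq E$, feasible or not, *α-robust* if
$$p_{\le k}(X)\ge\alpha\,p(O_k)\qquad\text{for all }k\ge1 .$$

This notion goes back to Hassin and Rubinstein [3]. They proved that the greedy solution of an independence system is $\nu$-robust, where $\nu$ is the *rank quotient* (see Section 5). Kakimura and Makino [5] obtained robustness $1/\sqrt\mu$, where $\mu$ is the exchangeability. For the knapsack problem, Kakimura, Makino, and Seimi [6] showed that it is NP-hard to decide whether a $(\nu+\varepsilon)$-robust solution exists, and they gave an FPTAS for the maximum robustness. That maximum can be arbitrarily small, even for randomized strategies. Indeed, Kobayashi and Takazawa [8] gave a randomized strategy of robustness $\Omega(1/\log\mu)$ and instances on which every strategy has robustness $O(\log\log\mu/\log\mu)$. Kawase and Sumita [7] gave an FPTAS for the best randomized strategy.

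All of these results keep the capacity fixed. However, the dynamic program in Section 4 of [6] computes more than a yes-or-no answer. It finds the least weight of an $\alpha$-robust set, and only then compares this weight with $C$. We study the number being compared,
$$\lambda_\alpha(I)=\min\{w(X)/C\mid X\subseteq E\text{ is }\alpha\text{-robust}\},$$
where $O_k$ always refers to the original capacity. Thus $\lambda_\alpha(I)\,C$ is the smallest capacity that holds an $\alpha$-robust set. Let $\Lambda(\alpha,r)$ be the supremum of $\lambda_\alpha(I)$ over instances of rank at most $r$.

To our knowledge, this quantity has not been studied. The closest work is that of Hassin and Segev [4], who construct small subgraphs containing a heavy $k$-edge tree or path for every $k$. Also related is the approximate majorization of Goel and Meyerson [2]. The standard device of taking geometrically spaced cardinalities (cf. [8]) gives a first estimate: for $\alpha<1$, a union of at most $1+\ln r/\ln(1/\alpha)$ of the sets $O_k$ is $\alpha$-robust. The coefficient of $\ln r$ in this estimate is $1.44$ for $\alpha=1/2$, and it diverges as $\alpha\to1$.

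In this paper, we determine $\Lambda(\alpha,r)$ up to an additive constant for every fixed $\alpha$. For $0<\alpha<1$, put
$$c(\alpha)=\max_{0<z<\alpha}\ \frac{(1-z)\Bigl(\sqrt{\alpha(1-z)}-\sqrt{(1-\alpha)z}\Bigr)^2}{\ln(1/z)} .$$
We prove that
$$c(\alpha)\ln r-2\ \le\ \Lambda(\alpha,r)\ \le\ c(\alpha)\ln\frac{r+1}{1-\alpha}+7 .$$
For example, $c(0.5)\approx0.091$, $c(0.9)\approx0.254$, and $c(0.99)\approx0.357$. The upper bound is achieved in polynomial time with no loss in $\alpha$, although the values $p(O_k)$ are NP-hard to compute.

As $\alpha\to1$, the constant $c(\alpha)$ increases to $\max_{x>0}(1-e^{-x})^2/x=0.4072\ldots$. In contrast, we show that $\Lambda(1,r)$ equals the harmonic number $H_r\sim\ln r$. For large $r$, accepting any fixed loss in price therefore saves more than 59% of the capacity needed for exact robustness. The jump is filled in by polynomially small losses. For fixed $\beta>0$, we prove
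$$\Lambda(1-r^{-\beta},r)=\Bigl(\max_{x>0}\frac{(1-e^{-x})(1-e^{-(1+\beta)x})}{x}\Bigr)\ln r+O_\beta(1).$$
Here and below, a subscript on $O$ lists the parameters on which the constant depends.

We then turn to the rank quotient, which can be much larger than $1/r$. Capacity $C$ guarantees robustness $\nu$ by [3]. We show that, for fixed $0<\alpha<1$, raising the guarantee to $\alpha$ takes a factor $c(\alpha)(\ln(1/\nu)+\ln\ln(e/\nu))+O_\alpha(1)$ in the worst case.

The paper is arranged as follows. Section 2 treats exact robustness. Section 3 presents the algorithm for $\alpha<1$, and Section 4 gives the matching instances. Section 5 deals with the rank quotient.

## 2 Capacity for Exact Robustness

We first fix some conventions. Weights are scaled so that $C=1$, and $x^+=\max\{x,0\}$. The data, including $\alpha$, are real numbers, and are taken to be rational in statements about running time. Our lower bounds remain valid for rational data. This is because slightly decreasing the weights and perturbing the prices preserves the family of knapsack solutions and makes no new set robust.

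**Theorem 2.1.** *For every $r\ge1$, we have $\Lambda(1,r)=H_r=\sum_{j=1}^r1/j$. For an instance of rank at most $r$, a 1-robust set of weight at most $H_r$ can be found in polynomial time.*

*Proof.* Introduce slots $1,\dots,r$, where slot $j$ accepts one item of weight at most $1/j$. The sets of items that can be assigned to distinct slots form a transversal matroid, and each of them weighs at most $H_r$. The $j$-th heaviest item of a knapsack solution weighs at most $1/j$, so every knapsack solution is independent in this matroid.

Let $X$ be the basis chosen greedily by price. By the theorem of Rado and Edmonds [1, 11], $p_{\le k}(X)$ is the largest price of an independent set of size at most $k$. Hence $X$ is 1-robust.

For the lower bound, let $M=r+1$ and $K=M^{r+1}$. For $j=1,\dots,r$, take $j$ items of *type* $j$, with weight $1/j$ and price $K-M^j$. This instance has rank $r$. Let $k\le r$. If $X$ has fewer than $k$ items of types at most $k$, then
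$$p_{\le k}(X)\le kK-M^{k+1}<k(K-M^k)\le p(O_k).$$
Thus a 1-robust set has at least $k$ items of weight at least $1/k$, for every $k\le r$. Its weight is therefore at least $H_r$. □

For $F\subseteq E$, let $I|F$ be the instance restricted to the items of $F$, with the same capacity. The following observation lets us treat groups of items separately.

**Lemma 2.2.** *Let $E=F_1\cup F_2$ be a partition. If $X_j$ is $\alpha$-robust for $I|F_j$ for $j=1,2$, then $X_1\cup X_2$ is $\alpha$-robust for $I$. Moreover, $F_j$ itself is $\alpha$-robust for $I|F_j$.*

*Proof.* With $k_j=|O_k\cap F_j|$, we have
$$p_{\le k}(X_1\cup X_2)\ge p_{\le k_1}(X_1)+p_{\le k_2}(X_2)\ge\alpha\,p(O_k\cap F_1)+\alpha\,p(O_k\cap F_2).$$
The second assertion is immediate. □

## 3 Polynomial Time Algorithm for Light Robust Sets

For $0<\alpha\le1$, $\tau\ge1$, and $x,y>0$, define
$$A(x)=1-e^{-x},\qquad B_\alpha(y)=\Bigl(\bigl(\sqrt{\alpha(1-e^{-y})}-\sqrt{(1-\alpha)e^{-y}}\bigr)^+\Bigr)^2,$$
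$$c(\alpha,\tau)=\max_{x>0}\frac{A(x)B_\alpha(\tau x)}{x}.$$
The maximum exists because the quotient is continuous and at most $\min\{\tau x,1/x\}$. Note that $B_\alpha(y)>0$ exactly when $y>\ln(1/\alpha)$, and that $c(\alpha)=c(\alpha,1)$.

The function $B_\alpha$ increases pointwise to $B_1=A$ as $\alpha\to1$. Hence $c(\alpha,\tau)$ increases to $c(1,\tau)$. We also have $c(1,1)\le c(1,\tau)\le\min\{\tau c(1,1),1\}$, and the choice $x=\tau^{-1/2}$ shows that $c(1,\tau)\to1$ as $\tau\to\infty$.

Let $0<\alpha<1$. The algorithm is as follows.

**Algorithm** Cover

**Input:** A knapsack instance $I$ and $0<\alpha<1$.

**Step 1:** (Thresholds) For each $t\in T=\{0,p_1,\dots,p_n\}$, solve the fractional knapsack problem
$$f(t)=\max\Bigl\{\sum_iy_i(\alpha p_i-t)^+\Bigm|y\in[0,1]^E,\ \sum_iw_iy_i\le1\Bigr\}.$$

**Step 2:** (Linear program) Find $x\in[0,1]^E$ that minimizes $\sum_iw_ix_i$ subject to
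$$\sum_ix_i(p_i-t)^+\ge f(t)\qquad(t\in T).\tag{1}$$

**Step 3:** (Rounding) Put $S_0=0$ and $S_i=x_1+\dots+x_i$. Among the sets
$$X_\xi=\{i\mid\lfloor S_i+\xi\rfloor>\lfloor S_{i-1}+\xi\rfloor\}\qquad(0\le\xi<1),$$
choose a lightest one. Add the first item that it does not contain, if there is one, and return the resulting set.

The linear program is feasible, since the all-one vector satisfies (1). Step 3 is systematic sampling [9]. It involves at most $n+1$ distinct sets, so Cover runs in polynomial time.

**Theorem 3.1.** *Let $0<\alpha<1$, and suppose that all weights lie in $[a,b]$, where $0<a\le b\le1$. Put $L=\ln(b/a)$ and $D=\ln(1/(1-\alpha))$. Then* Cover *returns an $\alpha$-robust set whose weight, for every $\tau\ge1$, is at most*
$$c(\alpha,\tau)\max\Bigl\{L,\frac{L+D}{\tau}\Bigr\}+6 .$$

The rest of this section proves Theorem 3.1. We begin with the correctness of the algorithm. Put $g_X(t)=\sum_{i\in X}(p_i-t)^+$. The next lemma rests on the familiar threshold formula for the sum of the $k$ largest entries of a vector (see, e.g., [10]).

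**Lemma 3.2.** *Consider the inequalities*
$$g_X(t)\ge\sum_{i\in Y}(\alpha p_i-t)^+\qquad\text{for all knapsack solutions }Y.\tag{2}$$
*If $X$ is $\alpha$-robust, then (2) holds for all $t\ge0$. If (2) holds for all $t\in T$, then $X$ is $\alpha$-robust.*

*Proof.* For all $t\ge0$, we have $p_{\le k}(X)\le kt+g_X(t)$. Equality holds when $t$ is the $k$-th largest price in $X$, or when $t=0$ if $|X|<k$.

Suppose that $X$ is $\alpha$-robust. Put $Y'=\{i\in Y\mid\alpha p_i>t\}$ and $k=|Y'|$. Then $g_X(t)\ge p_{\le k}(X)-kt\ge\alpha p(Y')-kt$, which is (2).

Conversely, apply (2) to $Y=O_k$ and to the $t\in T$ that gives equality above. This yields $p_{\le k}(X)\ge kt+\sum_{i\in O_k}(\alpha p_i-t)\ge\alpha p(O_k)$. □

**Lemma 3.3.** *The output $X$ of* Cover *is $\alpha$-robust, and $w(X)\le\sum_iw_ix_i+1$.*

*Proof.* For uniformly random $\xi$, item $i$ belongs to $X_\xi$ with probability $x_i$. This gives the weight bound.

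The set $X_\xi$ contains $\lfloor S_i+\xi\rfloor>S_i-1$ of the first $i$ items. After the addition in Step 3, the set $X$ contains at least $\min\{i,\lfloor S_i+\xi\rfloor+1\}\ge S_i$ of them. Since $(p_i-t)^+$ is nonnegative and nonincreasing in $i$, summation by parts gives $g_X(t)\ge\sum_ix_i(p_i-t)^+\ge f(t)$ for $t\in T$. Now apply Lemma 3.2. □

It remains to bound the optimal value of the linear program. Its dual leads to the following inequality for convex functions, which is the core of the proof.

**Lemma 3.4.** *Let $\alpha,a,b,L,D,\tau$ be as in Theorem 3.1. Let $\varphi(q)=\sum_{t\in T}\mu_t(q-t)^+$, where $\mu\ge0$ and $\mu\ne0$. Define $q_{\min}$ and $q_{\max}$ by $\varphi(q_{\min})=a$ and $\varphi(q_{\max})=b$, and put*
$$\theta(t)=\max_{q_{\min}\le q\le q_{\max}}\frac{(\alpha q-t)^+}{\varphi(q)} .$$
*Then $\sum_t\mu_t\theta(t)\le c(\alpha,\tau)\max\{L,(L+D)/\tau\}+4$.*

Two elementary facts about $A$ and $B_\alpha$ are needed first.

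**Lemma 3.5.** *For $0<z\le\sigma\le\alpha<1$, we have*
$$\frac{\alpha-\sigma}{1-\sigma}\Bigl(1-\frac z\sigma\Bigr)\le B_\alpha(\ln(1/z)).$$
*If $z<\alpha$, then equality holds for some $\sigma\in(z,\alpha)$.*

*Proof.* With $\sigma=1/(1+u)$, the left-hand side equals
$$\alpha(1-z)+(1-\alpha)z-\alpha zu-\frac{(1-\alpha)(1-z)}{u}.$$
Apply the arithmetic–geometric mean inequality to the last two terms. Equality holds when $u$ is the geometric mean of $(1-\alpha)/\alpha$ and $(1-z)/z$. For $z<\alpha$, this places $\sigma$ in $(z,\alpha)$. □

**Lemma 3.6.** *For $0<\alpha\le1$ and $\tau\ge1$, there is $\kappa\in(0,1)$ such that*
$$A(x)B_\alpha(y)\le c(\alpha,\tau)\bigl(\kappa x+(1-\kappa)y/\tau\bigr)\qquad(x,y>0).$$

*Proof.* We may assume $y>\ln(1/\alpha)$. On this range, put $\eta_\alpha(y)=yB_\alpha'(y)/B_\alpha(y)$. We claim that $\eta_\alpha$ is positive and nonincreasing.

Write $\alpha=\sin^2\chi$ and $e^{-y}=\sin^2\omega$, with $0<\omega<\chi\le\pi/2$. Then $B_\alpha(y)=\sin^2(\chi-\omega)$ and $\eta_\alpha=y\tan\omega\cot(\chi-\omega)>0$. Moreover,
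$$\frac{d\ln\eta_\alpha}{d\omega}=-\frac{2\cot\omega}{y}+\frac1{\sin\omega\cos\omega}+\tan(\chi-\omega)+\cot(\chi-\omega).$$
The inequality $\ln(1/z)\ge2(1-z)/(1+z)$ for $0<z\le1$ gives $y\ge2\cos^2\omega/(1+\sin^2\omega)$. Hence the first two terms sum to at least $-\tan\omega$. Since $\chi-\omega\le\pi/2-\omega$, the last term is at least $\tan\omega$. So $\eta_\alpha$ is nondecreasing in $\omega$, and the claim follows.

Consequently, $\ln B_\alpha(y)$ is concave in $\ln y$. Since $A=B_1$, the same holds for $A$. Let $x^*$ attain $c(\alpha,\tau)$. Stationarity gives $\eta_1(x^*)+\eta_\alpha(\tau x^*)=1$. With $\kappa=\eta_1(x^*)$, the tangent-line inequalities read
$$A(x)\le A(x^*)\Bigl(\frac x{x^*}\Bigr)^{\kappa},\qquad B_\alpha(y)\le B_\alpha(\tau x^*)\Bigl(\frac y{\tau x^*}\Bigr)^{1-\kappa}.$$
The product of the right-hand sides is $c(\alpha,\tau)\,x^\kappa(y/\tau)^{1-\kappa}$. The weighted arithmetic–geometric mean inequality completes the proof. □

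*Proof of Lemma 3.4.* Let $\varphi'(u)=\sum_{t<u}\mu_t$ be the left derivative of $\varphi$. The function $\theta$ is convex, nonincreasing, and $(1/a)$-Lipschitz, and it is positive exactly for $t<\alpha q_{\max}$. Therefore
$$\sum_t\mu_t\theta(t)=\int_0^{q_{\max}}\varphi'(u)\,(-\theta'(u))\,du.\tag{3}$$

We cut the range of integration by a scaled Newton iteration. Put $q_0=q_{\max}$ and, as long as $q_j\ge q_{\min}$, put
$$q_{j+1}=\alpha\Bigl(q_j-\frac{\varphi(q_j)}{\varphi'(q_j)}\Bigr).$$
Since $\varphi$ is convex and $\varphi(0)=0$, we have $0\le q_{j+1}<\alpha q_j$. The iteration thus stops at an index $\ell$ with $q_\ell\ge q_{\min}>q_{\ell+1}$. Write $\varphi_j=\varphi(q_j)$, $\theta_j=\theta(q_j)$, and $\sigma_j=q_{j+1}/q_j$.

The tangent at $q_j$ gives $\varphi(q)\ge\varphi'(q_j)(q-q_{j+1}/\alpha)$, with equality at $q=q_j$. Hence $q_j$ attains the maximum defining $\theta(q_{j+1})$, that is,
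$$\theta_{j+1}=\frac{\alpha q_j-q_{j+1}}{\varphi_j}\qquad(0\le j\le\ell).\tag{4}$$

Let $Z_j$ be the part of the integral (3) over $[q_{j+1},q_j]$. The factor $\varphi'$ is nondecreasing and the factor $-\theta'$ is nonincreasing. Chebyshev's integral inequality and (4) therefore give
$$Z_j\le\frac{(\varphi_j-\varphi_{j+1})(\theta_{j+1}-\theta_j)}{q_j-q_{j+1}}=\Bigl(1-\frac{\varphi_{j+1}}{\varphi_j}\Bigr)\frac{\alpha-\sigma_j}{1-\sigma_j}\Bigl(1-\frac{\theta_j}{\theta_{j+1}}\Bigr).\tag{5}$$
In particular, $Z_j\le1$. The part over $[0,q_{\ell+1}]$ is at most $\varphi_{\ell+1}/a\le1$. This part and the indices $j\in\{0,1,\ell\}$ together contribute at most $4$, so we may assume $\ell\ge3$.

For $2\le j\le\ell$, put $\psi_j=q_j/\theta_j>0$. For $2\le j<\ell$, the ratio $z=\psi_{j+1}/\psi_j=\sigma_j\theta_j/\theta_{j+1}$ lies in $(0,\sigma_j]$, and the last factor in (5) equals $1-z/\sigma_j$. Lemma 3.5 gives
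$$Z_j\le A\Bigl(\ln\frac{\varphi_j}{\varphi_{j+1}}\Bigr)\,B_\alpha\Bigl(\ln\frac{\psi_j}{\psi_{j+1}}\Bigr).$$
After applying Lemma 3.6, the sum telescopes:
$$\sum_{j=2}^{\ell-1}Z_j\le c(\alpha,\tau)\Bigl(\kappa\ln\frac{\varphi_2}{\varphi_\ell}+\frac{1-\kappa}{\tau}\ln\frac{\psi_2}{\psi_\ell}\Bigr).\tag{6}$$

We estimate the two logarithms. The first is at most $L$. Since $q_2\le\alpha^2q_0$, we have $\theta_2\ge(\alpha q_0-q_2)/b\ge(1-\alpha)q_2/b$, and so $\psi_2\le b/(1-\alpha)$. Next, the maximum defining $\theta_\ell$ is attained at some $q>q_\ell$. Convexity gives $\varphi(q)/q\ge\varphi_\ell/q_\ell\ge a/q_\ell$. Thus $\theta_\ell\le q_\ell/a$, that is, $\psi_\ell\ge a$. The second logarithm in (6) is therefore at most $L+D$, and the lemma follows. □

*Proof of Theorem 3.1.* By linear programming duality, the optimal value in Step 2 is the maximum over $\mu\ge0$ of
$$\Phi(\mu)=\sum_{t\in T}\mu_tf(t)-\sum_i(\varphi(p_i)-w_i)^+,$$
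where $\varphi(q)=\sum_t\mu_t(q-t)^+$. By Lemmas 3.3 and 3.4, it suffices to show that, if this maximum is positive, then some maximizer satisfies $\Phi(\mu)\le\sum_t\mu_t\theta(t)+1$.

We first show that we may assume $\mu_t=0$ for $t\ge q_{\max}$. Let $\bar\varphi$ be the part of $\varphi$ contributed by these $t$, and set these multipliers to zero. This leaves $\varphi$ unchanged on $[0,q_{\max}]$. The first sum in $\Phi$ drops by at most $\sum_i\bar\varphi(p_i)$, because $f(t)\le\sum_i(p_i-t)^+$. If $\bar\varphi(p_i)>0$, then $p_i>q_{\max}$, so $\varphi(p_i)-\bar\varphi(p_i)\ge b\ge w_i$. Hence the second sum drops by exactly $\sum_i\bar\varphi(p_i)$, and $\Phi$ does not decrease.

Now $\varphi$ is affine on $[q_{\max},\infty)$, with slope $s=\sum_t\mu_t$. Put $\hat w_i=\max\{w_i,\varphi(p_i)\}$. We claim that
$$\frac{(\alpha p_i-t)^+}{\hat w_i}\le\theta(t)+\frac1s\qquad(i\in E,\ t\ge0).\tag{7}$$
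If $p_i<q_{\min}$, compare with $q=q_{\min}$ in the definition of $\theta$, using $\hat w_i\ge a$. If $q_{\min}\le p_i\le q_{\max}$, take $q=p_i$. If $p_i>q_{\max}$, the numerator is at most $(\alpha q_{\max}-t)^++(p_i-q_{\max})$, and the denominator is $b+s(p_i-q_{\max})$. This proves (7).

Split each coefficient in the definition of $f(t)$ into the fractions $w_i/\hat w_i$ and $1-w_i/\hat w_i$. Apply (7) and $\sum_iw_iy_i\le1$ to the first part, and $y_i\le1$ to the second. We obtain
$$f(t)\le\theta(t)+\frac1s+\sum_i\Bigl(1-\frac{w_i}{\hat w_i}\Bigr)(p_i-t)^+ .$$
Multiply by $\mu_t$ and sum over $t$. Since $(1-w_i/\hat w_i)\varphi(p_i)=(\varphi(p_i)-w_i)^+$, this gives $\Phi(\mu)\le\sum_t\mu_t\theta(t)+1$. □

## 4 Tightness of the Capacity Bound

This section shows that the constants of Theorem 3.1 are the correct ones.

**Theorem 4.1.** *The following statements hold.*

(a) *For $0<\alpha<1$ and $r\ge1$,*
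$$c(\alpha)\ln r-2\le\Lambda(\alpha,r)\le c(\alpha)\ln\frac{r+1}{1-\alpha}+7 .$$
*A set meeting the upper bound can be found in polynomial time.*

(b) *For fixed $\beta>0$ and all $r\ge2$,*
$$\Lambda(1-r^{-\beta},r)=c(1,1+\beta)\ln r+O_\beta(1).$$

The lower bounds use item types with geometrically decreasing weights, as do the hard instances of Kobayashi and Takazawa [8].

**Lemma 4.2.** *Let $0<m,\zeta<1$ and $0<v\le1$. Let $q_0>\dots>q_\ell\ge0$ satisfy $q_j-q_{j+1}=(m/\zeta)^j(q_0-q_1)$ for $0\le j<\ell$. Let $I$ have, for each $0\le j<\ell$, exactly $\lfloor1/v_j\rfloor$ items of weight $v_j=vm^j$ and price $q_j$. Then*
$$\lambda_\alpha(I)\ge(1-m)(1-\zeta)\sum_{j=0}^{\ell-1}\frac{(\alpha q_j-q_{j+1})^+}{q_j-q_{j+1}}-1 .$$

*Proof.* Put $s_j=\zeta^jv(1-m)/(q_0-q_1)$, so that $s_j(q_j-q_{j+1})=v_j(1-m)$ for $j<\ell$. For $i<\ell$, we have
$$\sum_{j=0}^{\ell-1}(s_j-s_{j+1})(q_i-q_{j+1})^+=\sum_{j=i}^{\ell-1}(s_j-s_\ell)(q_j-q_{j+1})\le v_i .$$
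Summing over the items of a set $X$ gives $w(X)\ge(1-\zeta)\sum_{j<\ell}s_j\,g_X(q_{j+1})$.

Let $X$ be $\alpha$-robust. The items of type $j$ form a knapsack solution, so Lemma 3.2 gives $g_X(q_{j+1})\ge\lfloor1/v_j\rfloor(\alpha q_j-q_{j+1})^+$. As $v_j\lfloor1/v_j\rfloor\ge1-m^j$, we get
$$w(X)\ge(1-m)(1-\zeta)\sum_{j<\ell}(1-m^j)\frac{(\alpha q_j-q_{j+1})^+}{q_j-q_{j+1}} .$$
Each quotient is at most $1$, and $(1-m)\sum_jm^j\le1$. The statement follows. □

*Proof of Theorem 4.1.* We begin with the upper bounds. An instance of rank at most $r$ has at most $r$ items of weight at most $1/(r+1)$. Take all of them, at a total weight below $1$. Run Cover on the other items, and apply Lemma 2.2 and Theorem 3.1 with $L=\ln(r+1)$. For (a), take $\tau=1$. For (b), take $\tau=1+\beta$, and use $D=\beta\ln r\le\beta L$ and $c(\alpha,\tau)\le c(1,\tau)$.

For the lower bound in (a), let $x$ attain $c(\alpha,1)$, and put $z=e^{-x}<\alpha$. Let $\sigma\in(z,\alpha)$ give equality in Lemma 3.5. Denote by $I(\ell,v)$ the instance of Lemma 4.2 with $m=z$, $\zeta=z/\sigma$, and $q_j=\sigma^j$. Then
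$$\lambda_\alpha(I(\ell,v))\ge\ell\,A(x)B_\alpha(x)-1=c(\alpha)\,x\ell-1.\tag{8}$$
Take $v=1$ and $\ell=\lfloor(\ln r)/x\rfloor$. Every weight is at least $1/r$, so the rank is at most $r$. Since $c(\alpha)x=A(x)B_\alpha(x)\le1$, the bound follows from (8).

For the lower bound in (b), put $\alpha=1-r^{-\beta}$, and let $x$ attain $c(1,1+\beta)$. Take
$$m=e^{-x},\quad\zeta=e^{-(1+\beta)x},\quad h=m/\zeta=e^{\beta x},\quad q_j=1-r^{-\beta}h^j,$$
again with $v=1$ and $\ell=\lfloor(\ln r)/x\rfloor$. Then $q_\ell\ge0$, and the rank is at most $r$. Since $q_j\le1$, we have
$$\frac{\alpha q_j-q_{j+1}}{q_j-q_{j+1}}\ge1-\frac{r^{-\beta}}{q_j-q_{j+1}}=1-\frac{h^{-j}}{h-1}.$$
The subtracted terms sum to $O_\beta(1)$, and $(1-m)(1-\zeta)=c(1,1+\beta)\,x$. Lemma 4.2 now gives (b). □

The instance used in (a) has $O_\alpha(r)$ items. Hence, for fixed $0<\alpha<1$, the worst case over instances with at most $n$ items is also $c(\alpha)\ln n+O_\alpha(1)$.

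## 5 Capacity Bound in Terms of the Rank Quotient

For nonempty $J\subseteq E$, let $\rho(J)$ and $\gamma(J)$ be the smallest and the largest size of an inclusion-wise maximal knapsack solution within $J$. The *rank quotient* of $I$ is $\nu(I)=\min_J\rho(J)/\gamma(J)$.

**Theorem 5.1.** *Fix $0<\alpha<1$. For all $0<\nu\le1$,*
$$\sup\{\lambda_\alpha(I)\mid\nu(I)\ge\nu\}=c(\alpha)\Bigl(\ln\frac1\nu+\ln\ln\frac e\nu\Bigr)+O_\alpha(1).$$
*A set meeting the upper bound can be found in polynomial time.*

We prove the two bounds in Lemmas 5.3 and 5.4. Scan the items in nonincreasing order of weight, accepting each item that still fits, and let $S$ be the accepted set. The following lemma relates $S$ to the rank quotient.

**Lemma 5.2.** *Let $0<u\le1/2$. If the items lighter than $u$ have total weight greater than $1$, then $\sum_{i\in S}\min\{w_i,u\}\ge\nu(I)/8$.*

*Proof.* For $k\ge0$, put
$$F_k=\{i\mid2^{-k-1}u\le w_i<2^{-k}u\},\qquad J_k=\{i\mid w_i\ge2^{-k-1}u\}.$$
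All items of $F_k$ weigh less than $1/2$. Hence $F_k$ contains a knapsack solution of weight at least $\frac12\min\{w(F_k),1\}$, and its size is at least $2^k/u$ times its weight. On the other hand, $S\cap J_k$ is a maximal knapsack solution within $J_k\supseteq F_k$. Therefore
$$\nu(I)\min\{w(F_k),1\}\le2\cdot2^{-k}u\,|S\cap J_k| .$$
Sum this over $k$. The left-hand side is at least $\nu(I)$. An item $i\in S$ is counted on the right only when $2^{-k}u\le2w_i$, so it contributes at most $4\min\{u,2w_i\}\le8\min\{w_i,u\}$. □

**Lemma 5.3.** *If $\nu(I)\ge\nu$, then an $\alpha$-robust set of weight at most $c(\alpha)(\ln(1/\nu)+\ln\ln(e/\nu))+O_\alpha(1)$ can be found in polynomial time.*

*Proof.* Put $u_0=2$. As long as the items lighter than $u_j$ weigh more than $1$ in total, let $u_{j+1}$ be the largest number in $(0,u_j/2]$ for which
$$E_j=\{i\mid u_{j+1}\le w_i<u_j\}$$
has weight greater than $1$. Let $u_N$ be the last number defined. The items lighter than $u_N$ weigh at most $1$ in total, and we take all of them.

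Each single class $E_j$ has an $\alpha$-robust set of weight $O_\alpha(1)$. If $u_{j+1}=u_j/2$, this follows from Theorem 3.1. Otherwise, by the maximality of $u_{j+1}$, the items of $E_j$ heavier than $u_{j+1}$ weigh at most $1$ in total. We take them all, and apply Theorem 3.1 to the remaining items of $E_j$, which have equal weights. In view of Lemma 2.2, we may thus assume $N\ge4$.

Put
$$u=u_{N-1},\qquad G=\max_{1\le j\le N-2}\frac{u_{j-1}}{u_{j+1}},\qquad R=\frac2{Gu},$$
and let $h$ be an index attaining $G$. Treat $E_{h-1}$, $E_h$, and $E_{N-1}$ as single classes. Apply Theorem 3.1 with $\tau=1$ to each of the two possibly empty groups $\bigcup_{j\le h-2}E_j$ and $\bigcup_{h<j\le N-2}E_j$. By Lemma 2.2, we obtain an $\alpha$-robust set of weight at most
$$c(\alpha)\Bigl(\ln\frac{u_0}{u_{h-1}}+\ln\frac{u_{h+1}}{u_{N-1}}\Bigr)+O_\alpha(1)=c(\alpha)\ln R+O_\alpha(1).\tag{9}$$
The number $R$ is a product of $N-3$ ratios $u_j/u_{j+1}$, so $R\ge2^{N-3}$.

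We next bound $R$ from above. Since $w(E_j)>1$, the scan defining $S$ rejects some item of $E_j$. So less than $u_j$ of the capacity remains after $E_j$ has been scanned. It follows that $|S\cap E_j|\le u_{j-1}/u_{j+1}\le G$ for $1\le j\le N-2$. We also have $|S\cap E_0|\le1/u_1\le G$. The items of $S$ lighter than $u$ weigh less than $u_{N-2}\le Gu$ in total. Lemma 5.2 applies, since $u\le1/4$ and $w(E_{N-1})>1$, and it gives
$$\frac\nu8\le\sum_{i\in S}\min\{w_i,u\}\le NGu=\frac{2N}R .$$
Thus $2^{N-3}\le R\le16N/\nu$. This implies first $N=O(\ln(e/\nu))$, and then $\ln R\le\ln(1/\nu)+\ln\ln(e/\nu)+O(1)$. Substituting into (9) completes the proof. □

For the lower bound, we return to the instances $I(\ell,v)$ of Section 4. We choose $v$ so that the knapsack cannot be almost exactly filled with few items.

**Lemma 5.4.** *For every $0<\nu\le1$, there is an instance $I$ with $\nu(I)\ge\nu$ and $\lambda_\alpha(I)\ge c(\alpha)(\ln(1/\nu)+\ln\ln(e/\nu))-O_\alpha(1)$.*

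*Proof.* We may assume that $\nu$ is sufficiently small in terms of $\alpha$. Let $x$ and $z=e^{-x}$ be as in (8). Rescale $I(\ell,v)$ so that the capacity is $K=1/v$ and the weights are $z^j$ for $0\le j<\ell$.

Fix $\varepsilon\in(0,1)$ with $(e(1+\varepsilon)/\varepsilon)^\varepsilon<z^{-1/2}$. Let $W$ be the set of sums of at most $\varepsilon\ell$ of these weights, with repetition allowed. Then
$$|W|\le\binom{\ell+\lfloor\varepsilon\ell\rfloor}{\lfloor\varepsilon\ell\rfloor}\le\Bigl(\frac{e(1+\varepsilon)}\varepsilon\Bigr)^{\varepsilon\ell}<z^{-\ell/2}.$$
Hence we can choose $K\in[1,2]$ outside all the intervals $[y,y+z^{\ell/2}]$ with $y\in W$. Let $I$ be the resulting instance.

A nonempty feasible set $J$ has $\rho(J)=\gamma(J)$. Let $J$ be infeasible, and let $Y$ be a maximal knapsack solution within $J$. Let $z^j$ be the smallest weight in $J\setminus Y$. Then
$$K-z^j<w(Y)\le K,\qquad\gamma(J)\le|Y|+2z^{-j}.$$
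If $j<\ell/2$, then $\gamma(J)/|Y|\le1+2z^{-\ell/2}$. If $j\ge\ell/2$, the choice of $K$ forces $w(Y)\notin W$. In this case $|Y|>\varepsilon\ell$, and $\gamma(J)/|Y|\le1+2z^{-\ell}/(\varepsilon\ell)$. Both cases together give $1/\nu(I)=O_\alpha(e^{x\ell}/\ell)$.

Now take
$$\ell=\Bigl\lfloor\frac{\ln(1/\nu)+\ln\ln(e/\nu)}x\Bigr\rfloor-\ell_0 ,$$
where $\ell_0$ is a constant depending only on $\alpha$. For small $\nu$, we have $\ell\ge\ln(e/\nu)/(2x)$, and so $e^{x\ell}/\ell\le2xe^{-x\ell_0}/\nu$. Hence $\nu(I)\ge\nu$ if $\ell_0$ is large enough. The bound on $\lambda_\alpha(I)$ follows from (8). □

Lemmas 5.3 and 5.4 together prove Theorem 5.1.
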